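\documentclass[11pt,reqno,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Em}{\widehat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\xb}{\bar{x}}
\newcommand{\xs}{x^\star}
\newcommand{\fb}{\bar{f}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\Xb}{\overline{\mathcal{X}}}
\newcommand{\et}{\widetilde{\epsilon}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\ps}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}
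\DeclareMathOperator{\Argmin}{Argmin}

\title{A Short Proof of Stable Phase Retrieval with Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Godeme, Fadili, Amra and Zerrad on the recovery by mirror descent of a vector of $\R^n$ from $m$ noisy Gaussian intensity measurements. The proof rests on one estimate: after clipping, the Hessian of the objective concentrates uniformly. The landscape then follows from three scalar relations, and the linear rate from a contraction argument. Both the global guarantee and the guarantee under spectral initialization are obtained for $m\geq Cn\log n$, with $C$ an absolute constant. The global guarantee needs one qualification. If the acceptance test of the algorithm is switched off and the step is frozen at its prescribed value, the guarantee is true for $m\gtrsim n^2$ but false for $m\ll n^2$. We prove both facts.
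\end{abstract}

\section{Introduction}

\subsection{Problem statement and motivations}
An unknown vector $\xb\in\R^n\setminus\{0\}$, $n\geq2$, is observed through
\begin{equation}\tag{NoisyPR}
y[r]=\ps{a_r,\xb}^2+\epsilon[r],\qquad r=1,\dots,m,
\end{equation}
where the $a_r$ are known and $\epsilon\in\R^m$ is a fixed noise vector. The data do not distinguish the two elements of $\Xb=\{\pm\xb\}$. To estimate them, one minimizes
\begin{equation}\label{eq:f}
f(x)=\frac1{4m}\sum_{r=1}^m\big(y[r]-\ps{a_r,x}^2\big)^2 .
\end{equation}

The main result of Godeme, Fadili, Amra and Zerrad \cite[Theorem~4.1]{GFAZ} concerns mirror descent on $f$, for Gaussian $a_r$, small noise and a dimension-free step. It makes two claims. If $m\gtrsim n\log^3n$, the iterates converge to a global minimizer close to $\Xb$ for almost every initial point, eventually at a dimension-free linear rate. If $m\gtrsim n\log n$ and the initialization is spectral, the rate holds from the first iteration. Our purpose is to prove this theorem by a short argument.

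\subsection{Prior work}
Mirror descent with a quartic entropy was applied to \eqref{eq:f} in \cite{BSTV}, and the noiseless Gaussian case was studied in \cite{GFB}. Without noise, Sun, Qu and Wright \cite{SQW} showed that $f$ has only global minimizers and strict saddles as critical points when $m\gtrsim n\log^3n$. Cai, Huang, Li and Wang \cite{CHLW} reached $m\gtrsim n\log n$. The shortest proof we know of that noiseless result is McRae's \cite[Theorem~1]{McRae}, which combines a deterministic inequality with two concentration estimates. Fougereux, Josz and Li \cite{FJL} derive the landscape from an assumed concentration of the full fourth-moment tensor.

For gradient descent, spectral initialization was analyzed in \cite{CLS}, and a truncated variant in \cite{CC}. Leave-one-out arguments allowed Ma, Wang, Chi and Chen \cite{MWCC} to take steps of order $1/\log n$ with $m\gtrsim n\log n$. Random initialization is treated in \cite{CCFM}, with more logarithmic factors in $m$.

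\subsection{Contributions and relation to prior work}
The proof in \cite{GFAZ} covers $\R^n$ by regions adapted from \cite{SQW}, and checks the covering through numerical polynomial inequalities. It then gives separate arguments for relative smoothness, relative strong convexity and the location of the minimizers. We replace all of this by one concentration estimate for a clipped Hessian (Lemma~\ref{lem:clip}) and two consequences of it.
\begin{itemize}
\item A critical point that is not a strict saddle satisfies three scalar relations, which locate it directly (Proposition~\ref{pro:land}). No covering by regions and no lifting is needed.
\item Near $\xb$, mirror descent on the clipped objective is a contraction (Lemma~\ref{lem:contr}). Started from the spectral guess, it never reaches the clipping level (Lemma~\ref{lem:spec}), so it coincides with the original algorithm.
\end{itemize}
We quote no result about phase retrieval.

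Clipping also repairs a gap. The uniform concentration of the unclipped Hessian and the dimension-free relative smoothness asserted in \cite[Lemmas~B.2 and~B.4]{GFAZ} fail for $m\ll n^2$, and both claims are derived from them there. The obstruction, a point aligned with one sensing vector, is well known; see \cite[Section~1.1]{McRae}. We prove the spectral claim in full, and the global claim for the sequences that the algorithm of \cite{GFAZ} generates, acceptance test included. Without that test the global claim is false in the stated range of $m$; see Remark~\ref{rem:main}.

Several ideas are borrowed. The three scalar relations, and the control of a truncation error by the fourth moment, appear for the noiseless problem in \cite{CHLW}. The leave-one-out comparison comes from \cite{MWCC}. Applying it to the clipped iteration removes the usual simultaneous induction, because the contraction no longer depends on the incoherence being proved. The deterministic part follows \cite{BSTV} for descent and \cite{Lee,MB} for saddle avoidance.

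\subsection{Outline of the paper}
Section~\ref{sec:prelim} fixes notation and states the general facts we quote. Section~\ref{sec:det} describes the algorithm and its behavior for arbitrary data. Section~\ref{sec:gauss} states the main theorem and deduces it from results proved in Appendices~\ref{app:det}--\ref{app:land}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\nm\cdot$ for Euclidean and operator norms, $B(x,t)$ for closed balls, and $A$ for the matrix with rows $a_r^\top$. A scalar, vector or matrix is $O(t)$ if its norm is at most an absolute constant times $t$. The symbol $\Em$ denotes the average over $r=1,\dots,m$, with the index omitted; for instance $\et=\Em[\epsilon]$ is the mean of the noise. Set
\[
T(x)=\Em[\ps{a,x}^2aa^\top],\quad Q(x)=\Em[\ps{a,x}^4],\quad Y=\Em[y\,aa^\top],\quad P(x)=\nm x^2\Id+2xx^\top .
\]
Then
\begin{equation}\label{eq:deriv}
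\nabla f(x)=T(x)x-Yx,\qquad \nabla^2f(x)=3T(x)-Y,
\end{equation}
and $\E\,T(x)=P(x)$ for standard Gaussian $a_r$. A strict saddle is a critical point at which the Hessian has a negative eigenvalue.

\subsection{Toolbox}
The Bregman divergence of $\phi$ is $D_\phi(x,z)=\phi(x)-\phi(z)-\ps{\nabla\phi(z),x-z}$. By Taylor's formula, $\nabla^2f\preceq L\nabla^2\phi$ on the segment $[x,z]$ implies $D_f(x,z)\leq LD_\phi(x,z)$. We use two classical results on iterations.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \cite[Theorem~2.9]{ABS} Let $f$ be a polynomial and $(x_k)$ a bounded sequence. Suppose that, for some $c,c'>0$ and all $k$,
\[
f(x_{k+1})\leq f(x_k)-c\nm{x_{k+1}-x_k}^2,\qquad \nm{\nabla f(x_{k+1})}\leq c'\nm{x_{k+1}-x_k}.
\]
Then $(x_k)$ converges to a critical point of $f$.
\item\label{F2} (\cite[Theorem~5.1]{HPS}, in the form of \cite[Theorem~5]{MB}.) Let $x$ be a fixed point of a $C^1$ map $F:\R^n\to\R^n$ whose Jacobian at $x$ has an eigenvalue of modulus greater than $1$. Then $x$ has an open neighborhood such that the points whose forward orbit stays in it form a Lebesgue null set.
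\end{enumerate}
From probability \cite{Ver} we use Hoeffding's inequality, the volume bound for nets, and two bounds for independent standard Gaussian vectors. The first is $\Prob(\nm{a_r}>\sqrt n+t)\leq e^{-t^2/2}$. The second is Bernstein's inequality on a $1/4$-net: for fixed weights $|w_r|\leq1$, $\delta\in]0,1]$ and an absolute $c>0$,
\begin{equation}\label{eq:cov}
\Prob\big(\nm{\Em[w(aa^\top-\Id)]}>\delta\big)\leq2\cdot9^ne^{-c\delta^2m}.
\end{equation}

\section{Deterministic Convergence}\label{sec:det}

\subsection{Mirror descent with backtracking}
The entropy is $\psi(x)=\frac14\nm x^4+\frac12\nm x^2$. Since $\nabla^2\psi=P+\Id\succeq\Id$, its gradient is a diffeomorphism of $\R^n$. The mirror step of size $\gamma$ is
\[
F_\gamma(x)=(\nabla\psi)^{-1}\big(\nabla\psi(x)-\gamma\nabla f(x)\big).
\]

\begin{algo}[{\cite[Algorithm~1]{GFAZ}}]\label{alg:md}
Fix $L_0>0$, $\kappa\in]0,1[$, $\xi\in]0,1]$ and $x_0\in\R^n$, and start with $L=L_0$. At iteration $k$, put $\gamma_k=(1-\kappa)/L$ and $x_{k+1}=F_{\gamma_k}(x_k)$. Accept this step and keep $L$ if
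\begin{equation}\label{eq:test}
D_f(x_{k+1},x_k)\leq LD_\psi(x_{k+1},x_k).
\end{equation}
Otherwise replace $L$ by $L/\xi$ and try again.
\end{algo}
When $\xi=1$, a rejected step is retried forever and no sequence is generated.

\subsection{Deterministic guarantees}
\begin{theorem}\label{thm:det}
Suppose that $A$ is injective and $Y\succeq0$.
\begin{enumerate}[label=(\roman*)]
\item If $\xi<1$, Algorithm~\ref{alg:md} generates a sequence from every $x_0$. For any $\xi$, a generated sequence has eventually constant step sizes and converges to a critical point of $f$.
\item The points $x_0$ for which this limit is a strict saddle form a null set.
\end{enumerate}
\end{theorem}

The next result shows that the test \eqref{eq:test} cannot be dropped. It is not used in the proof of the main theorem.

\begin{proposition}\label{pro:div}
If $\gamma Q(v)>2$ for some unit vector $v$, then $\nm{F_\gamma^k(x_0)}\to\infty$ for all $x_0$ in a nonempty open set.
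\end{proposition}
Both proofs are in Appendix~\ref{app:det}.

\section{Stable Recovery from Gaussian Measurements}\label{sec:gauss}
From now on the $a_r$ are independent standard Gaussian vectors. As in \cite{GFAZ}, the signal, the noise and the parameters of the algorithm do not depend on them.

\begin{assumption}\label{ass}
The noise satisfies $\et\geq0$ and $\nm\epsilon_\infty\leq\nm\xb^2/12$.
\end{assumption}

\begin{algo}[{Spectral initialization, \cite[Algorithm~2]{GFAZ}}]\label{alg:spec}
Return a leading eigenvector $x_0$ of $Y$, scaled so that $\nm{x_0}^2=n\,\Em[y]/\Em[\nm a^2]$.
\end{algo}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $L_0\geq3$, and put $\theta=\nm\xb^2/(1+\nm\xb^2)$. There is an absolute constant $C$ such that, if $m\geq Cn\log n$, the following holds with probability at least $1-m^{-2}$. We have
\begin{equation}\label{eq:err}
\Argmin f=\{\pm\xs\},\qquad\nm{\xs-\xb}\leq\frac{\nm\epsilon}{\sqrt m\,\nm\xb},
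\end{equation}
and Algorithm~\ref{alg:md} behaves as follows.
\begin{enumerate}[label=(\roman*)]
\item\label{it:glob} For almost every $x_0$, a sequence generated from $x_0$ (there always is one if $\xi<1$) converges to some $x_\infty\in\{\pm\xs\}$. If $\gamma$ is its final step size, there is $K$ such that
\begin{equation}\label{eq:rate}
\nm{x_k-x_\infty}^2\leq\frac{\nm\xb^2}{9}(1-2\theta\gamma)^{k-K}\qquad\text{for all }k\geq K.
\end{equation}
\item\label{it:spec} If $x_0$ is given by Algorithm~\ref{alg:spec}, no step is rejected, and \eqref{eq:rate} holds with $K=0$, $\gamma=(1-\kappa)/L_0$ and some $x_\infty\in\{\pm\xs\}$.
\item\label{it:quad} If in addition $L_0\geq3+\varrho$ and $m\geq C(\varrho)n^2$ for some $\varrho>0$, no step is rejected from any $x_0$.
\end{enumerate}
\end{theorem}

Here is the statement with the parameters of \cite[Theorem~4.1]{GFAZ}.

\begin{corollary}\label{cor:main}
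Put $\mu=\min(\nm\xb^2,1)$ and $M=\max(\nm\xb^2/3+\nm\epsilon_\infty,1)$. Suppose that $\lambda\in]0,1[$ and $c_s,\varrho>0$ satisfy
\[
0\leq\et<\lambda\mu,\qquad\nm\epsilon_\infty\leq c_s\mu<\frac{(1-\lambda)\nm\xb\sqrt{\lambda\mu-\et}}{2\sqrt6},\qquad\varrho<\frac{\lambda\mu-\et}{2M}.
\]
Set
\[
L_0=3+\et+\varrho M,\quad\gamma=\frac{1-\kappa}{L_0},\quad\nu=\gamma(\lambda\mu-\et-\varrho M),\quad\varsigma^2=\frac{8\nm\epsilon^2}{m(c_s\mu-\et)} .
\]
If $m\geq Cn\log n$, the following holds with probability at least $1-m^{-2}$.
\begin{enumerate}[label=(\roman*)]
\item For almost every $x_0$, a sequence generated by Algorithm~\ref{alg:md} converges to a global minimizer within distance $\varsigma$ of $\Xb$. If its step size is $\gamma_k\equiv\gamma$, or if $\epsilon\neq0$, there is $K$ such that
\begin{equation}\label{eq:src}
\dist^2(x_k,\Xb)\leq\frac{\nm\xb^2}3(1-\nu)^{k-K}+\varsigma^2\qquad\text{for all }k\geq K.
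\end{equation}
\item If $x_0$ is given by Algorithm~\ref{alg:spec}, then $\gamma_k\equiv\gamma$ and \eqref{eq:src} holds with $K=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $(1-\lambda)\sqrt\lambda\leq2/(3\sqrt3)$, we have $c_s\mu<\nm\xb^2/(9\sqrt2)<\nm\xb^2/12$. Hence Assumption~\ref{ass} holds and $\varsigma^2\geq96\nm\epsilon^2/(m\nm\xb^2)$. Moreover $\nu\leq\mu\gamma\leq2\theta\gamma$. Now insert \eqref{eq:err} and \eqref{eq:rate} in $\dist^2(x_k,\Xb)\leq2\nm{x_k-x_\infty}^2+2\nm{\xs-\xb}^2$. If $\epsilon\neq0$, then $\nm{\xs-\xb}<\varsigma$, so convergence alone gives \eqref{eq:src} for large $K$.
\end{proof}

\begin{remark}\label{rem:main}\leavevmode
\begin{itemize}
\item The probability $1-m^{-2}$ exceeds both bounds in \cite[Theorem~4.1]{GFAZ}, which are below $1-4/n^2$. The global claim needs $n\log n$ measurements instead of $n\log^3n$, and the spectral claim needs no further condition on $\varrho$.
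\item One may read the global claim of \cite{GFAZ} as saying that the untested iteration $x_{k+1}=F_\gamma(x_k)$ converges for almost every $x_0$. This holds for $m\geq C(\varrho)n^2$ by Theorem~\ref{thm:main}\ref{it:glob} and~\ref{it:quad}, and the order $n^2$ is necessary, even for $\epsilon=0$. Indeed, $v=a_1/\nm{a_1}$ satisfies $Q(v)\geq\nm{a_1}^4/m$. So if $m\leq\gamma n^2/3$, Proposition~\ref{pro:div} gives an open set of divergent orbits with probability $1-e^{-\Omega(n)}$.
\item For the same $v$, we have $f(tv)/\psi(tv)\to Q(v)$ as $t\to\infty$. Any global modulus of relative smoothness is therefore at least $\nm{a_1}^4/m$, which contradicts \cite[Lemmas~B.2 and~B.4]{GFAZ} taken together when $m\ll n^2$.
\end{itemize}
\end{remark}

\paragraph{Normalization.}
Divide $x$ and $\xb$ by $\nm\xb$, and $y$ and $\epsilon$ by $\nm\xb^2$, keeping the original value of $\theta$. Then $\nm\xb=1$ and $0\leq\et\leq\nm\epsilon_\infty\leq1/12$. The mirror step becomes
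\[
\nabla h(x_{k+1})=\nabla h(x_k)-\eta\nabla f(x_k),\qquad h(x)=\tfrac\theta4\nm x^4+\tfrac{1-\theta}2\nm x^2,\qquad\eta=\theta\gamma_k\leq\tfrac\theta3,
\]
and the test \eqref{eq:test} becomes $D_f\leq(L/\theta)D_h$. We use these units below and in Appendices~\ref{app:gauss} and~\ref{app:land}.

Up to an additive constant, the expectation of $f$ is
\[
\fb(x)=\tfrac34\nm x^4-\tfrac12\ps{x,\Yb x},\qquad\Yb=P(\xb)+\et\,\Id .
\]
The segment $S=\{\alpha\xb:1\leq\alpha\leq\sqrt{13/12}\}$ contains $\xb$, the point $\sqrt{1+\et}\,\xb$, and the critical point $\hat x=\sqrt{1+\et/3}\,\xb$ of $\fb$. For $x\in S$ we have $P(x)\succeq P(\xb)\succeq\Id$ and $0\preceq\Yb\preceq\frac{13}{12}P(x)$. Since $\nabla^2\fb=3P-\Yb$ and $\nabla^2h=\theta P+(1-\theta)\Id$, this gives
\begin{equation}\label{eq:seg}
\tfrac{23}{12}P\preceq\nabla^2\fb\preceq3P,\qquad\theta P\preceq\nabla^2h\preceq P\qquad\text{on }S.
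\end{equation}

\paragraph{The clipped objective and the good event.}
We fix absolute constants in this order: $\rho>0$ small, $\delta>0$ small, $C_1$ large, and $C$ large. Put $\beta=C_1\sqrt{\log m}$ and $R=\sqrt n+\beta$. The hypothesis $m\geq Cn\log n$ makes $(n+\log m)(\log m)/m$ as small as we wish. In particular
\begin{equation}\label{eq:size}
\beta^2R^2\leq\delta m .
\end{equation}
Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(u)=3\min(u^2,\beta^2)$, and let
\[
g(x)=\Em\big[\varphi(\ps{a,x})-\tfrac12y\ps{a,x}^2\big],\qquad T_\beta(x)=\Em\big[\min(\ps{a,x}^2,\beta^2)\,aa^\top\big].
\]
Then $\nabla^2g=3T_\beta-Y\preceq\nabla^2f$, and $f-g$ is constant on the convex set $\{x:\nm{Ax}_\infty\leq\beta\}$. Let $\calE$ be the event on which
\begin{gather}
\nm{T_\beta(x)-P(x)}\leq\delta\quad\text{for all }x\in B(0,2),\label{eq:E1}\\
\nm{\Em[aa^\top]-\Id}\leq\delta,\quad\nm{\Em[\epsilon\,aa^\top]-\et\,\Id}\leq\delta,\quad\nm{A\xb}_\infty\leq\delta\beta,\quad\max_r\nm{a_r}\leq R.\label{eq:E2}
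\end{gather}
By Lemma~\ref{lem:clip}, \eqref{eq:cov} and Gaussian tails, $\Prob(\calE)\geq1-2m^{-3}$. On $\calE$ we have $T(\xb)=T_\beta(\xb)$, and therefore
\begin{equation}\label{eq:cons}
\nm{T(\xb)-P(\xb)}\leq\delta,\quad\nm{Y-\Yb}\leq2\delta,\quad\nm y_\infty\leq\beta^2,\quad\sup_{B(0,2)}\nm{\nabla^2g-\nabla^2\fb}\leq5\delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on $\calE$, outside the exceptional event of Lemma~\ref{lem:spec} for $\eta=\theta(1-\kappa)/L_0$. Proposition~\ref{pro:land} gives \eqref{eq:err} and shows that every critical point other than $\pm\xs$ is a strict saddle. Since $f$ and $h$ are even, we may change the sign of a whole sequence.

\ref{it:spec} Let $(x_k)$ be the mirror descent sequence for the clipped objective $g$, with constant step $\eta$ and spectral initialization. By Lemma~\ref{lem:spec} and Lemma~\ref{lem:contr}, it stays within $2\rho$ of $S$, satisfies $\nm{Ax_k}_\infty\leq\frac34\beta$, and converges to a critical point $x_\infty$ of $g$ at the rate \eqref{eq:rate} with $K=0$. So $f-g$ is constant near $x_\infty$ and near every segment $[x_k,x_{k+1}]$. On such a segment, \eqref{eq:cons} and $\Yb\succeq\Id$ give
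\[
\nabla^2f=\nabla^2g\preceq3P-\Yb+5\delta\,\Id\preceq3P\preceq(3/\theta)\nabla^2h .
\]
Every step thus passes the test, and $(x_k)$ is the sequence generated by Algorithm~\ref{alg:md}. Its limit is a critical point of $f$ within $2\rho$ of $S$, so $x_\infty=\xs$ by Proposition~\ref{pro:land}. In particular $\nm{A\xs}_\infty<\beta$.

\ref{it:glob} On $\calE$, $A$ is injective and $Y\succeq0$. By Theorem~\ref{thm:det}, for almost every $x_0$ the limit is $\pm\xs$, say $\xs$. Near $\xs$ we have $\nabla f=\nabla g$. Since $\xs=\hat x+O(\sqrt\delta)$, the point $\nabla h(\xs)$ is interior to the set $U$ of Lemma~\ref{lem:contr}. That lemma therefore applies, with the final step size, from some index $K$ on, and yields \eqref{eq:rate}.

\ref{it:quad} We may assume $\varrho\leq1$. Apply Lemma~\ref{lem:clip} with accuracy $\varrho/3$ and level $\beta'=\sqrt n+3\sqrt{\log m}$, as $m\geq C(\varrho)n^2$ permits. With probability at least $1-2m^{-3}$, its conclusion holds and $\max_r\nm{a_r}\leq\beta'$. Then $T=T_{\beta'}\preceq(1+\varrho/3)P$ on the unit sphere. By homogeneity, $\nabla^2f\preceq3T\preceq(3+\varrho)P\preceq(L_0/\theta)\nabla^2h$ on $\R^n$.

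The total probability of failure is at most $5m^{-3}\leq m^{-2}$.
\end{proof}

\appendix

\section{Proofs for the Deterministic Case}\label{app:det}

\subsection{Proof of Theorem~\ref{thm:det}}
(i) By \eqref{eq:deriv}, $\nabla^2f\preceq3\max_r\nm{a_r}^4\,\nabla^2\psi$. The test is therefore always passed once $L$ is large enough, so only finitely many rejections occur when $\xi<1$. In all cases, the step size of a generated sequence is eventually constant. The mirror step satisfies
\[
\gamma_k\ps{\nabla f(x_k),x_{k+1}-x_k}=-D_\psi(x_{k+1},x_k)-D_\psi(x_k,x_{k+1}).
\]
Together with \eqref{eq:test} and $\gamma_kL\leq1$, this gives
\[
f(x_{k+1})\leq f(x_k)-\gamma_k^{-1}D_\psi(x_k,x_{k+1})\leq f(x_k)-\tfrac{L_0}2\nm{x_{k+1}-x_k}^2 .
\]
As $A$ is injective, $f$ is coercive, so $(x_k)$ is bounded. The second hypothesis of \ref{F1} follows from $\gamma_k\nabla f(x_k)=\nabla\psi(x_k)-\nabla\psi(x_{k+1})$, because $\nabla\psi$ and $\nabla f$ are Lipschitz on bounded sets.

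(ii) Only countably many step sizes $\gamma$ can occur. The Jacobian of $F_\gamma$ at $x$ is
\[
\nabla^2\psi(F_\gamma(x))^{-1}\big(\nabla^2\psi(x)-\gamma\nabla^2f(x)\big).
\]
The determinant of the second factor is a polynomial in $x$, equal to $\det(\Id+\gamma Y)>0$ at the origin. So $F_\gamma$ is a local diffeomorphism outside a null set, and preimages of null sets under $F_\gamma$ are null.

A strict saddle is a fixed point of $F_\gamma$, and there the Jacobian $\Id-\gamma(\nabla^2\psi)^{-1}\nabla^2f$ has an eigenvalue greater than $1$. For each $\gamma$, cover the strict saddles by countably many of the neighborhoods in \ref{F2}. This yields one null set $W$ that every generated sequence converging to a strict saddle must enter. The initial point of such a sequence lies in the preimage of $W$ under one of countably many finite compositions of the maps $F_\gamma$. \qed

\subsection{Proof of Proposition~\ref{pro:div}}
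Far from the origin the iteration is a shifted tensor power method, and we adapt the ascent property of that method \cite{KR}. Let $v$ be a unit vector with $q=\gamma Q(v)\geq2$. Write $\gamma T(v)v=qv+w$ with $w\perp v$, and set $d=d(v)=(q-1)v+w$. Then $\nm d\geq q-1$ and
\[
q\nm d\leq q(q-1)+\nm w^2=\gamma\,\Em[\ps{a,v}^3\ps{a,d}]\leq q^{3/4}\big(\gamma Q(d)\big)^{1/4}.
\]
The first inequality follows on squaring, since $q\leq2(q-1)$, and the second is H\"older's. Hence $\gamma Q(d/\nm d)\geq q$.

For an orbit of $F_\gamma$, put $t_k=\nm{x_k}$, $v_k=x_k/t_k$ and $q_k=\gamma Q(v_k)$. By \eqref{eq:deriv},
\[
(t_{k+1}^3+t_{k+1})v_{k+1}=-t_k^3\,d(v_k)+t_k(\Id+\gamma Y)v_k .
\]
Choose $b>0$ with $\gamma\max_{\nm v=1}Q(v)>2+2b$. The last identity shows that there are $t_*$ and $C_*$, depending on the data, such that $q_k\geq2+b$ and $t_k\geq t_*$ imply
\[
t_{k+1}\geq(1+b)^{1/4}t_k,\qquad q_{k+1}\geq q_k-C_*t_k^{-2}.
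\]
Consider the nonempty open set of $x_0$ for which $q_0>2+2b$, $t_0>t_*$ and $C_*t_0^{-2}\sum_{j\geq0}(1+b)^{-j/2}<b$. By induction, $q_k\geq2+b$ and $t_k\geq(1+b)^{k/4}t_0$ for all $k$. \qed

\section{Proofs for Gaussian Measurements}\label{app:gauss}

\subsection{Concentration of the clipped Hessian}
In this subsection $\delta$ and $\beta$ are free parameters.

\begin{lemma}\label{lem:clip}
For each $\delta\in]0,1[$ there is $C_\delta$ such that, if $\beta\geq C_\delta$ and $m\geq C_\delta\beta^2(n+\log m)$, then \eqref{eq:E1} holds with probability at least $1-m^{-3}$.
\end{lemma}

\begin{proof}
Take $N$ large, depending only on $\delta$; we may assume $\beta\geq N$. Define
\[
b(u,w)=\min(u^2,N^2)\min(w^2,N^2),\qquad\Theta(u)=\int_0^{2|u|}\min(\beta^2s,s^5/N^2)\,ds .
\]
The function $b$ is bounded and Lipschitz. The function $\Theta$ is convex, and
\[
\min(\beta^2u^2,u^6/N^2)\leq\Theta(u)\leq\min(2\beta^2u^2,11u^6/N^2).
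\]
Moreover
\begin{equation}\label{eq:split}
0\leq\min(u^2,\beta^2)w^2-b(u,w)\leq\Theta(u)+\Theta(w).
\end{equation}
Indeed, the middle term vanishes unless $z=\max(|u|,|w|)>N$, and then it is at most $\min(\beta^2z^2,z^4)\leq\Theta(z)$. We apply \eqref{eq:split} to $u=\ps{a,x}$ and $w=\ps{a,v}$, where $\nm x\leq2$ and $\nm v=1$.

\emph{The bounded part.} We have $\E[u^2w^2]=\ps{v,P(x)v}$ and $0\leq\E[u^2w^2]-\E b\leq\E[z^6]/N^2\leq\delta/4$. By \eqref{eq:cov}, $\Em[aa^\top]\preceq2\,\Id$ except with probability $2\cdot9^ne^{-cm}$. In that case $\Em b-\E b$ is Lipschitz in $(x,v)$, with a constant depending only on $N$. Hoeffding's inequality on a net whose mesh depends only on $\delta$ then gives $\sup_{x,v}|\Em b-\E b|\leq\delta/4$, except with probability $2e^{C'n-m/C'}$, where $C'=C'(\delta)$.

\emph{The convex part.} The ball $B(0,2)$ lies in the convex hull of at most $5^n$ points of norm $4$, namely a dilated $1/2$-net of the unit sphere. By convexity, it suffices to bound $\Em\,\Theta(\ps{a,x})$ at these points. There $\ps{a,x}=4G$ with $G$ standard normal, and $Z=\Theta(4G)/(128\beta^2)\leq G^2/4$. Hence
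\[
\E e^Z\leq1+\E[Ze^{G^2/4}]\leq1+O(N^{-2}\beta^{-2})\leq\exp\big(\delta/(1024\beta^2)\big).
\]
By Markov's inequality, $\Prob(\Em\,\Theta(\ps{a,x})>\delta/4)\leq\exp(-\delta m/(1024\beta^2))$. So $\Em\,\Theta(\ps{a,x})\leq\delta/4$ on all of $B(0,2)$, except with $5^n$ times that probability.

For $C_\delta$ large, the three exceptional probabilities sum to at most $m^{-3}$. Outside these events, averaging \eqref{eq:split} gives $|\ps{v,(T_\beta(x)-P(x))v}|\leq\delta$.
\end{proof}

\subsection{Local contraction}
The set $S^*=\nabla h(S)$ is a segment of the ray $[1,\infty[\,\xb$, of length at most $(13/12)^{3/2}-1<0.13$. Its closed $\rho$-neighborhood $U$ is convex and has diameter at most $1/6$. Let $X=(\nabla h)^{-1}$.

If $p\in U$ and $x=X(p)$, then $p=cx$ with $c=\theta\nm x^2+1-\theta$. Either $\nm x\geq1$ and $c\geq1$, or $c\geq\nm p\geq1/2$. Thus $\nabla^2h(x)\succeq c\,\Id\succeq\frac12\Id$. It follows that $X$ is $2$-Lipschitz on $U$, and that $X(U)$ lies within $2\rho$ of $S$.

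\begin{lemma}\label{lem:contr}
Let $\phi\in C^2(\R^n)$ satisfy $\nabla\phi(0)=0$ and $\nm{\nabla^2\phi-\nabla^2\fb}\leq9\delta$ on $B(0,2)$. For $0<\eta\leq\theta/3$, the map
\[
\Phi_\phi(p)=p-\eta\nabla\phi(X(p))
\]
is $(1-\frac32\eta)$-Lipschitz on $U$ and maps $U$ into itself. For $p_0\in U$, the points $x_k=X(\Phi_\phi^k(p_0))$ converge to a critical point $x_\infty$ of $\phi$, and $\nm{x_k-x_\infty}^2\leq\frac19(1-2\eta)^k$.
\end{lemma}

\begin{proof}
The Jacobian of $\Phi_\phi$ at $p$ is $\Id-\eta\nabla^2\phi(x)\nabla^2h(x)^{-1}$, where $x=X(p)$. Take first $\phi=\fb$ and $p\in S^*$. Both Hessians are then combinations of $\Id$ and $\xb\xb^\top$. By \eqref{eq:seg}, the Jacobian is symmetric with spectrum in $[0,1-\frac{23}{12}\eta]$. Passing to a general $\phi$ and to $p\in U$ changes it by $\eta\,O(\rho+\delta)$. This gives the Lipschitz bound.

The map $\Phi_{\fb}$ preserves the line $\R\xb$, has derivative in $[0,1]$ along $S^*$, and fixes $\nabla h(\hat x)\in S^*$. So it maps $S^*$ into itself. Let $p\in U$, and let $p'$ be its nearest point in $S^*$. Since $\nm{\nabla\phi-\nabla\fb}\leq18\delta$ on $B(0,2)$,
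\[
\nm{\Phi_\phi(p)-\Phi_{\fb}(p')}\leq(1-\tfrac32\eta)\rho+18\eta\delta\leq\rho .
\]
Hence $\Phi_\phi(p)\in U$. The fixed point theorem now gives $\nm{x_k-x_\infty}\leq2\cdot\frac16(1-\frac32\eta)^k$. Finally $(1-\frac32\eta)^2\leq1-2\eta$, because $\eta\leq1/3$.
\end{proof}

\subsection{Spectral initialization}
\begin{lemma}\label{lem:spec}
Fix $\eta\in]0,\theta/3]$. Let $x_0$ be given by Algorithm~\ref{alg:spec}, with the sign for which $\ps{x_0,\xb}\geq0$. Put $p_k=\Phi_g^k(\nabla h(x_0))$ and $x_k=X(p_k)$. On $\calE$, outside an event of probability at most $m^{-3}$, we have $p_0\in U$ and $\nm{Ax_k}_\infty\leq\frac34\beta$ for all $k$.
\end{lemma}

\begin{proof}
For $1\leq l\leq m$, define $g^l,Y^l,x_k^l,p_k^l$ in the same way after replacing $(a_l,y[l])$ by $(0,0)$, with $x_0^l=0$ if it is not uniquely defined. These objects are independent of $a_l$. On $\calE$, \eqref{eq:size} and \eqref{eq:cons} give $\nm{Y-Y^l}\leq\delta$ and $\nm{\nabla^2g-\nabla^2g^l}\leq4\delta$. So Lemma~\ref{lem:contr} applies to $g$ and to every $g^l$.

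\emph{The initial points.} We have $\nm{x_0}^2=\Em[y]/\Em[\nm a^2/n]$. By \eqref{eq:E2}, the numerator is $1+\et+O(\delta)$ and the denominator is $1+O(\delta)$. Deleting one measurement changes each of them by $O(\beta^2/m)$.

The matrix $\Yb$ has leading eigenvector $\xb$ and spectral gap $2$. Let $H,H'$ be symmetric matrices within $1/4$ of $\Yb$, with leading unit eigenvectors $v,v'$ such that $\ps{v,v'}\geq0$. Projecting $(H-\lambda_{\max}(H')\Id)v'=(H-H')v'$ onto $v^\perp$ gives the Davis--Kahan bound $\nm{v-v'}\leq\nm{(H-H')v'}$. Applying it to pairs among $\Yb,Y,Y^l$, we find that $x_0$ and $x_0^l$ equal $\sqrt{1+\et}\,\xb+O(\delta)$, so that $p_0,p_0^l\in U$, and that
\begin{equation}\label{eq:init}
\nm{p_0-p_0^l}=O\big(\nm{(Y-Y^l)x_0^l}+\beta^2/m\big)=O\Big(\frac{\beta^2R}m\big(|\ps{a_l,x_0^l}|+1\big)\Big).
\end{equation}

\emph{The $l$-th sequence is incoherent with $a_l$.} On $\calE$ we have $\nm{p_1^l-p_0^l}=O(\eta)$. By contraction,
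\begin{equation}\label{eq:len}
\nm{x_0^l}+\sum_{k\geq0}\nm{x_{k+1}^l-x_k^l}\leq C_0
\end{equation}
for an absolute constant $C_0$ that does not depend on $C_1$. Let
\[
Z_l=|\ps{a_l,x_0^l}|+\sum_{k\geq0}|\ps{a_l,x_{k+1}^l-x_k^l}|\ \geq\ \sup_k|\ps{a_l,x_k^l}| .
\]
Condition on any value of $(a_r)_{r\neq l}$ for which \eqref{eq:len} holds. Then $Z_l/C_0$ is at most a convex combination of absolute values of standard normal variables, so $\E\exp(Z_l^2/(4C_0^2))\leq\sqrt2$ by Jensen's inequality. Consequently
\[
\Prob\big(\calE\cap\{\max_lZ_l>\beta/2\}\big)\leq\sqrt2\,m\,e^{-\beta^2/(16C_0^2)}\leq m^{-3}.
\]

\emph{Comparison.} Suppose that $\calE$ holds and $\max_lZ_l\leq\beta/2$, and put $\Delta=\beta^3R/m$. By \eqref{eq:init}, $\nm{p_0-p_0^l}=O(\Delta)$. With $u=\ps{a_l,x_k^l}$, we have
\[
\nm{\nabla g(x_k^l)-\nabla g^l(x_k^l)}=|u^3-y[l]u|\,\nm{a_l}/m\leq\Delta .
\]
Hence $\nm{p_{k+1}-p_{k+1}^l}\leq(1-\eta)\nm{p_k-p_k^l}+\eta\Delta$, and so $\nm{x_k-x_k^l}=O(\Delta)$ for all $k$. By \eqref{eq:size},
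\[
|\ps{a_l,x_k}|\leq\beta/2+O(R\Delta)\leq\beta/2+O(\delta\beta)\leq\tfrac34\beta .\qedhere
\]
\end{proof}

\section{Landscape of the Objective}\label{app:land}

\begin{proposition}\label{pro:land}
On $\calE$, $f$ has exactly one critical point $\xs$ within $2\rho$ of $S$. It satisfies $\xs=\hat x+O(\sqrt\delta)$ and $\nm{\xs-\xb}\leq\nm\epsilon/\sqrt m$. Moreover $\Argmin f=\{\pm\xs\}$, and every other critical point is a strict saddle.
\end{proposition}

\begin{proof}
Suppose that $\nabla f(x)=0$ and $\nabla^2f(x)\succeq0$. Put $t=\nm x^2$ and $\alpha=\ps{x,\xb}$. By \eqref{eq:E1}, $T\succeq T_\beta$ and homogeneity,
\begin{equation}\label{eq:Q}
(3-\delta)t^2\leq Q(x)=\ps{x,Yx}\leq4t .
\end{equation}
So $t\leq2$ and $Q(x)\leq8$. Since $\nm{A\xb}_\infty\leq\delta\beta$, clipping has little effect in the direction $\xb$:
\[
|\ps{\xb,(T(x)-T_\beta(x))x}|\leq\Em\big[|\ps{a,\xb}|\,|\ps{a,x}|^3\,\mathbf 1_{|\ps{a,x}|>\beta}\big]\leq\delta Q(x).
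\]
Thus $\ps{\xb,T(x)x}=3t\alpha+O(\delta)$. Also $\ps{\xb,T(x)\xb}=\ps{x,T(\xb)x}=t+2\alpha^2+O(\delta)$ by \eqref{eq:cons}. As $Y=\Yb+O(\delta)$, the relations \eqref{eq:Q}, $\ps{\xb,\nabla f(x)}=0$ and $\ps{\xb,\nabla^2f(x)\xb}\geq0$ give, respectively,
\begin{align}
t(3t-1-\et)&\leq2\alpha^2+O(\delta),\label{eq:s1}\\
\alpha(3t-3-\et)&=O(\delta),\label{eq:s2}\\
t+2\alpha^2&\geq1-O(\delta).\label{eq:s3}
\end{align}
If $\alpha^2\leq1/8$, then \eqref{eq:s3} gives $t\geq3/4-O(\delta)$, and \eqref{eq:s1} gives $7/8\leq1/4+O(\delta)$, which is false. So $\alpha^2>1/8$, and \eqref{eq:s2} yields $3t=3+\et+O(\delta)$. Now \eqref{eq:s1} shows that $\nm{x-\alpha\xb}^2=t-\alpha^2=O(\delta)$. Therefore $x=\pm\hat x+O(\sqrt\delta)$.

The closed $2\rho$-neighborhood $V$ of $S$ is convex. On it, \eqref{eq:seg} and \eqref{eq:cons} give
\[
\nabla^2f\succeq\nabla^2g\succeq\big(\tfrac{23}{12}-O(\rho+\delta)\big)\Id\succeq\tfrac95\Id .
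\]
So $V$ contains at most one critical point. We have just shown that every critical point that is not a strict saddle lies in $V\cup(-V)$. As $f$ is even and coercive, there are exactly two such points, $\pm\xs$ with $\xs\in V$, and they are the global minimizers.

Finally, $\xb\in V$ and $\nabla f(\xb)=-\Em[\epsilon\ps{a,\xb}a]$. Strong convexity and the Cauchy--Schwarz inequality give
\[
\frac95\nm{\xs-\xb}\leq\nm{\nabla f(\xb)}\leq\nm{T(\xb)}^{1/2}\frac{\nm\epsilon}{\sqrt m}\leq\sqrt{3+\delta}\,\frac{\nm\epsilon}{\sqrt m}\leq\frac95\,\frac{\nm\epsilon}{\sqrt m}.\qedhere
\]
\end{proof}

\end{document}
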